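# On Stochastic Polyak Stepsizes without Bounded Iterates: Exact Rate, Counterexamples and Limits of Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

DecSPS, AdaSPS and AdaSLS are the standard versions of the stochastic Polyak stepsize and of stochastic line search that reach the exact optimum without interpolation. Their guarantees for general convex problems either assume bounded iterates or project onto a bounded set containing a solution. We determine whether this requirement can be dropped.

First, we show that the iterates of DecSPS can be almost surely unbounded, and that the method converges nonetheless. Its worst-case error is

$$\Theta\left(\frac{LR^2+\kappa\sigma^2\log T+\kappa^2\sigma^2}{\sqrt T}\right),$$

where $L$ is the smoothness, $R$ is the initial distance, $\sigma^2$ is the average loss at the optimum, and $\kappa\ge1$ is the initial stepsize in units of $1/(2L)$. Second, we show that AdaSPS and AdaSLS have no rate in terms of $L$, $R$ and $\sigma$, even on one-dimensional least squares. No algorithm satisfies their guarantee with the diameter replaced by the initial distance. Finally, we recover their noise-adaptive rate without projection, up to logarithmic factors, when the losses at the optimum are bounded.

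## 1 Introduction

The stochastic Polyak stepsize (Loizou et al., 2021) and stochastic line search (Vaswani et al., 2019) read a learning rate off the sampled loss, so the user does not have to estimate the smoothness. Both are well understood under interpolation, where one point minimizes every loss. Without interpolation they reach only a neighborhood of the optimum. The stepsize is computed from the same sample as the gradient, so the update is biased.

Orvieto et al. (2022) restored exact convergence by forcing the stepsizes to decrease. Their method, DecSPS, has error $O((LD^2+\sigma^2)/\sqrt T)$ on smooth convex problems, where $D$ bounds the distance from *every iterate* to the optimum. They prove that such a $D$ exists when each loss is strongly convex, and otherwise assume it. Jiang and Stich (2023) introduced AdaSPS and AdaSLS, which also speed up under interpolation. With $L$ and the hyperparameters fixed, their bound is

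$$O\left(\frac{(1+D^2)^2}{T}+\frac{(1+D^2)\sigma}{\sqrt T}\right).\tag{1}$$

Here $D$ is the diameter of a set that contains a solution and onto which the iterates are projected.

Boundedness is still assumed in extensions to momentum (Oikonomou and Loizou, 2025) and to Bregman geometry (Zhang et al., 2026); see also the discussion of Yoon et al. (2026). Yet these methods are meant for users who know nothing about the problem, and such users cannot name a set containing a solution. The bounds above therefore leave open whether the unprojected methods converge on general convex problems.

### 1.1 Our Contribution

First, we prove a rate for unmodified DecSPS that depends on the initial distance and adds no assumption on the noise (Theorem 3.2). To our knowledge, this is the first guarantee for DecSPS on general convex problems that does not condition on the trajectory. Each of its three terms is attained by least squares in dimension at most two (Theorem 3.4). The boundedness assumption itself fails almost surely on a sum of two losses (Proposition 3.5).

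Second, the answer for AdaSPS and AdaSLS is negative. Started at the optimum of a least-squares problem with $n$ data points, they can have constant error after $\Theta(n^2)$ steps (Theorem 4.1). No other algorithm achieves (1) with $R$ in place of $D$ either (Theorem 4.2).

Finally, we prove a projection-free version of (1) when the losses at the optimum are bounded, as they are in every finite sum (Theorem 4.4). Its dependence on $n$ matches the counterexample. One degenerate case of AdaSPS is not covered; it is described in Section 4.2.

### 1.2 Related Work

**Polyak-type stepsizes.** Guarantees on unbounded domains are known for other rules. Some use the value of each loss at the optimum (Garrigos et al., 2023), which is rarely available. Others use a deterministic cap that tends to zero (Asi and Duchi, 2019; Orvieto and Xiao, 2024). On smooth problems, those stepsizes approach the prescribed schedule. The rules studied here keep the scale that they learn from the data.

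**AdaGrad on unbounded domains.** Liu et al. (2023) handle the correlation between stepsize and gradient in AdaGradNorm by multiplying the squared distance by a bounded, decreasing weight. Lemma 3.1 uses their weight. Their estimate involves the largest squared noise along the run, which we avoid by a threshold argument of the kind used for prophet inequalities (Samuel-Cahn, 1984). Attia and Koren (2023) bound the iterates of AdaGradNorm with high probability. Ou and Wang (2026) show that AdaGrad and AdaGradNorm must lose a factor $\log T$ without bounded iterates, and that bounded variance does not ensure their convergence in expectation. AdaSLS reduces to AdaGradNorm when its line search never backtracks, so these works are the closest precedents for Section 4.

**Limits of tuning-free methods.** Carmon and Hinder (2024), Attia and Koren (2024), and Khaled and Jin (2024) prove lower bounds for methods that do not know the problem parameters. Theorem 4.2 uses a standard device from this literature: a rare sample that the algorithm may never see.

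## 2 Preliminaries

We minimize $F(x)=\mathbb E[f(x;\xi)]$ over $\mathbb R^d$ using independent samples $\xi_1,\xi_2,\dots$, each of which may be a minibatch. We assume that $F$ has a minimizer $x^*$, and write $F^*=F(x^*)$ and $R=\|x_1-x^*\|$. Norms are Euclidean, and $a^+=\max\{a,0\}$. Our assumptions are as follows.

**1. Convexity and smoothness:** each $f(\cdot;\xi)$ is convex with an $L$-Lipschitz gradient.

**2. Known lower bound:** $f(\cdot;\xi)\ge0$.

**3. Finite average noise:** $\sigma^2:=\mathbb E[f(x^*;\xi)]<\infty$.

**3'. Bounded noise:** $f(x^*;\xi)\le\bar\sigma^2$ almost surely.

Polyak stepsizes need a lower bound on each loss, and Assumption 2 says that it has been subtracted. Line search does not use this bound, so there we may subtract the exact infimum. Assumptions 1–3 are those of the earlier analyses, without boundedness of the iterates. Assumption 3' holds for an average of $n$ losses with $\bar\sigma^2=n\sigma^2$, and is used only in Section 4.2.

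Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$, let $f_t=f(\cdot;\xi_t)$, and put

$$u_t=f_t(x_t),\quad g_t=\nabla f_t(x_t),\quad s_t=f_t(x^*),\quad z_t=\nabla f_t(x^*),\quad r_t=\|x_t-x^*\|.$$

The *Polyak ratio* is $\pi_t=u_t/\|g_t\|^2$, with $\pi_t=\infty$ if $g_t=0$. A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$. Hence

$$\pi_t\ge\frac1{2L},\qquad \nu^2:=\mathbb E\|z_t\|^2\le2L\sigma^2,\qquad \mathbb E z_t=\nabla F(x^*)=0.$$

With $\bar x_T=\frac1T\sum_{t=1}^Tx_t$, convexity gives

$$\mathbb E[F(\bar x_T)-F^*]\le\mathcal E_T:=\frac1T\sum_{t=1}^T\mathbb E[F(x_t)-F^*].$$

We prove upper bounds for the right side and lower bounds for the left side, so each bound applies to both.

## 3 Convergence of DecSPS on $\mathbb R^d$

Algorithm 1 is the method of Orvieto et al. (2022) with their square-root schedule.

> **Algorithm 1: DecSPS**
>
> Initialize: $x_1$, $\alpha_0\in(0,\infty)$
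>
> for $t=1$ to $T$
>
> $\quad\alpha_t=\min\{\alpha_{t-1},\pi_t\}$
>
> $\quad x_{t+1}=x_t-\frac{\alpha_t}{\sqrt t}\,g_t$

Let $\kappa=2L\alpha_0$. After enlarging $L$ if necessary, we may assume $\kappa\ge1$. Then $1/(2L)\le\alpha_t\le\alpha_0$ for all $t$.

### 3.1 Upper bound

The usual analysis divides the recursion for $r_t^2$ by the stepsize. This removes the bias, but the distances no longer telescope, which is why $D$ appears. If we do not divide, we must control $\alpha_t\langle z_t,x_t-x^*\rangle$, whose mean is not zero.

We use the fact that bias arises only when $\alpha_t$ drops, and that the drops sum to at most $\alpha_0$. Noise below a threshold is charged to these drops. The excess above the threshold is independent of the past, and we bound it separately.

**Lemma 3.1.** *Let $\alpha_0>0$ be deterministic, and let $\alpha_0\ge\alpha_1\ge\dots\ge0$, with $\alpha_t$ and $x_{t+1}$ measurable with respect to $\mathcal F_t$. Let $m_t\ge0$ be deterministic, and let $P_t,Q_t\ge0$ be random variables with $\mathbb EQ_t<\infty$. Suppose that*

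$$r_{t+1}^2\le r_t^2-P_t-2\alpha_tm_t\langle z_t,x_t-x^*\rangle+Q_t.\tag{2}$$

*If $\theta\ge0$ satisfies $\sum_{t=1}^T\mathbb E(m_t\|z_t\|-\theta)^+\le\theta$, then*

$$\mathbb E\Big[r_{T+1}^2+\sum_{t=1}^TP_t\Big]\le4R^2+24\alpha_0^2\theta^2+4\,\mathbb E\sum_{t=1}^TQ_t.$$

*Proof.* By (2) and induction, each $r_t$ is square integrable. Following Liu et al. (2023), define

$$w_t=\frac1{2-\alpha_t/\alpha_0}\in[1/2,1],\qquad\delta_t=w_{t-1}-w_t\ge0.$$

Then $\sum_t\delta_t\le1/2$. The identity $w_t\alpha_t=\alpha_0(2w_t-1)$ gives $w_t\alpha_t=w_{t-1}\alpha_{t-1}-2\alpha_0\delta_t$. Multiplying (2) by $w_t$, we obtain

$$w_tr_{t+1}^2+\frac{P_t}2\le w_{t-1}r_t^2-2w_{t-1}\alpha_{t-1}m_t\langle z_t,x_t-x^*\rangle+\delta_t\big(4\alpha_0m_t\|z_t\|r_t-r_t^2\big)+Q_t.$$

The inner-product term now has mean zero. Let $e_t=(m_t\|z_t\|-\theta)^+$. Since $4\alpha_0\theta r-r^2\le4\alpha_0^2\theta^2$ and $\delta_t\le1/2$,

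$$\delta_t\big(4\alpha_0m_t\|z_t\|r_t-r_t^2\big)\le4\alpha_0^2\theta^2\delta_t+2\alpha_0e_tr_t.$$

Put $V=\max_{0\le k\le T}\mathbb E[w_kr_{k+1}^2]$. The variable $e_t$ is independent of $r_t$, so $\mathbb E[e_tr_t]\le\sqrt{2V}\,\mathbb Ee_t$. Summing, for each $0\le k\le T$,

$$\mathbb E\Big[w_kr_{k+1}^2+\frac12\sum_{t=1}^kP_t\Big]\le R^2+2\alpha_0^2\theta^2+2\alpha_0\theta\sqrt{2V}+\mathbb E\sum_{t=1}^TQ_t\le C+\frac V2,$$

where $C=R^2+6\alpha_0^2\theta^2+\mathbb E\sum_{t\le T}Q_t$. Maximizing over $k$ gives $V\le2C$. Taking $k=T$ and using $w_T\ge1/2$ proves the claim. ∎

**Theorem 3.2.** *Under Assumptions 1–3, for every $T\ge1$, DecSPS satisfies*

$$\mathcal E_T\le\frac{8LR^2+4\kappa\sigma^2\log(eT)+24\kappa^2\sigma^2}{\sqrt T}.$$

*Proof.* Convexity gives $\langle g_t,x_t-x^*\rangle\ge u_t-s_t$, and the stepsize rule gives $\alpha_t\|g_t\|^2\le u_t$. Therefore

$$r_{t+1}^2\le r_t^2-\frac{2\alpha_t}{\sqrt t}(u_t-s_t)+\frac{\alpha_tu_t}t=r_t^2-2\alpha_tm_t(u_t-s_t)+\frac{\alpha_ts_t}t,$$

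where $m_t=\frac1{\sqrt t}-\frac1{2t}\in\big[\frac1{2\sqrt t},\frac1{\sqrt t}\big]$. Let

$$B_t=u_t-s_t-\langle z_t,x_t-x^*\rangle.$$

Then $B_t\ge0$ by convexity, and $\mathbb E[B_t\mid\mathcal F_{t-1}]=F(x_t)-F^*$. Thus (2) holds with

$$P_t=2\alpha_tm_tB_t\ge\frac{B_t}{2L\sqrt T},\qquad Q_t=\frac{\alpha_0s_t}t.$$

We claim that $\theta=\nu$ is a valid threshold. This is clear if $\nu=0$. Otherwise, for every $a\ge0$,

$$\sum_{t\ge1}\Big(\frac a{\sqrt t}-\nu\Big)^+\le\int_0^{a^2/\nu^2}\Big(\frac a{\sqrt t}-\nu\Big)dt=\frac{a^2}\nu.$$

The $z_t$ are identically distributed, so taking $a=\|z_1\|$ and then expectations proves the claim. Lemma 3.1 now gives

$$\frac{\sqrt T}{2L}\,\mathcal E_T\le4R^2+24\alpha_0^2\nu^2+4\alpha_0\sigma^2\log(eT).$$

It remains to substitute $\nu^2\le2L\sigma^2$ and $\kappa=2L\alpha_0$. ∎

An initial stepsize that is too large thus costs a polynomial in $\kappa$, and only through the noise terms. For SGD with the schedule $\alpha_0/\sqrt t$, the cost is exponential (Yang et al., 2023).

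**Remark 3.3.** If $T$ is known and $\sqrt t$ is replaced by $\sqrt T$ in Algorithm 1, the same proof replaces $\log(eT)$ by $1$.

The lemma also covers the nonsmooth rule of Orvieto et al. (2022), $\alpha_t=\min\{\alpha_{t-1},\max\{\underline\alpha,\pi_t\}\}$ with $0<\underline\alpha\le\alpha_0$. For a finite sum of convex $H$-Lipschitz losses, choose subgradients at $x^*$ that average to zero, and use them as $z_t$. Take $m_t=1/\sqrt t$, $P_t=2\alpha_tm_tB_t$, $Q_t=\alpha_0^2H^2/t$ and $\theta=H$. This gives

$$\mathcal E_T\le\frac{2R^2+\alpha_0^2H^2(12+2\log(eT))}{\underline\alpha\sqrt T}.$$

### 3.2 Lower bound and unbounded iterates

The factors $\kappa\log T$ and $\kappa^2$ do not appear in the earlier guarantee. The next theorem shows that both were hidden in $D$.

**Theorem 3.4.** *Let $L,R,\sigma>0$, $\kappa\ge1$ and $T\ge\max\{\kappa^4,400\}$. There is a finitely supported least-squares problem in dimension at most two that satisfies Assumptions 1–3, has $\|x_1-x^*\|\le R$ and $F^*\le\sigma^2$, and on which DecSPS has*

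$$\mathbb E[F(\bar x_T)-F^*]\ge10^{-6}\cdot\frac{LR^2+\kappa\sigma^2\log T+\kappa^2\sigma^2}{\sqrt T}.$$

Every loss in these problems has infimum zero, so the algorithm is given exact lower bounds. The logarithmic term comes from accumulated variance. The $\kappa^2$ term comes from bias, and is attained by the following problem, which we use again in Section 4.

**Problem $\mathcal P_n$.** For $n\ge2$, let $\mu=L/(n-1)$ and $a=\sigma/\sqrt\mu$. Sample uniformly from $n-1$ *flat* losses $\frac\mu2(x-a)^2$ and one *steep* loss $\frac L2(x+a)^2$. Start at $x_1=0$. Since $F(x)=\frac Ln(x^2+a^2)$, we have

$$x^*=x_1,\qquad F^*\le\sigma^2,\qquad F(x)-F^*\ge\frac{\sigma^2}2\Big(\frac xa\Big)^2.\tag{3}$$

Until it sees the steep loss, the algorithm moves away from the optimum with a large stepsize. The sample that should bring it back also reduces the stepsize permanently.

We next show that boundedness can fail on a single fixed problem, so it could not have been derived from the other assumptions.

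**Proposition 3.5.** *There are two nonnegative, convex, $2$-smooth losses on $\mathbb R^2$ whose average has a minimizer, and on which DecSPS has $\sup_t\|x_t\|=\infty$ almost surely, for every $x_1$ and $\alpha_0$.*

Both results are proved in Appendix A.

## 4 Convergence of AdaSPS and AdaSLS on $\mathbb R^d$

Algorithm 2 contains both methods of Jiang and Stich (2023), with the projection removed.

> **Algorithm 2: AdaSPS and AdaSLS**
>
> Initialize: $x_1$, $c>0$, $\eta_0\in(0,\infty]$, $S_0=0$
>
> for $t=1$ to $T$
>
> $\quad$compute $\beta_t$ as described below
>
> $\quad v_t=\beta_t\|g_t\|^2$, $\ S_t=S_{t-1}+v_t$
>
> $\quad\eta_t=\min\{\eta_{t-1},\ \beta_t/(c\sqrt{S_t})\}$
>
> $\quad x_{t+1}=x_t-\eta_tg_t$

For **AdaSPS**, $\beta_t=\min\{\bar\beta,\pi_t\}$ with an optional cap $\bar\beta\in(0,\infty]$. When $\bar\beta=\infty$, we take $v_t=u_t$ in every round. We put $\rho=1$ and $\underline\beta=\min\{\bar\beta,1/(2L)\}$.

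For **AdaSLS**, fix $\bar\beta<\infty$ and $\rho,\omega\in(0,1)$. Then $\beta_t$ is the first of $\bar\beta,\omega\bar\beta,\omega^2\bar\beta,\dots$ that passes the Armijo test $f_t(x_t-\beta g_t)\le u_t-\rho\beta\|g_t\|^2$. Every $\beta\le2(1-\rho)/L$ passes, so we put $\underline\beta=\min\{\bar\beta,2\omega(1-\rho)/L\}$.

If $g_t=0$, the iterate and the stepsize are left unchanged. The original methods have $\eta_0=\infty$, and the original AdaSPS also has $\bar\beta=\infty$. In all cases $\beta_t\ge\underline\beta$ and, reading $0/0$ as $0$,

$$v_t\le\frac{u_t}\rho,\qquad\eta_t\|g_t\|^2\le\frac{v_t}{c\sqrt{S_t}},\qquad\frac1{\eta_t}\le\frac1{\eta_0}+\frac{c\sqrt{S_t}}{\underline\beta}.\tag{4}$$

We also use the standard inequality $\sum_{t\le k}v_t/\sqrt{S_t}\le2\sqrt{S_k}$.

### 4.1 No rate under finite average noise

**Theorem 4.1.** *Fix $L,\sigma>0$, either method, and any hyperparameters. There are $C,\varepsilon>0$ such that, for all sufficiently large $T$, Algorithm 2 on $\mathcal P_n$ with $n=\lceil C\sqrt T\rceil$ satisfies*

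$$\Pr\big[F(\bar x_T)-F^*\ge\sigma^2/32\big]\ge\varepsilon.$$

The proof is in Appendix B.1. On the same problems, projection onto $[-1,1]$ gives error $O(1/\sqrt T)$ by (1), and DecSPS has error $O(\log T/\sqrt T)$ with no projection. The difference is that Algorithm 2 treats the flat losses as an interpolating problem and nearly solves it. Every method that is fast under interpolation faces a version of this difficulty.

**Theorem 4.2.** *Let $L=1$, $x_1=0$ and $1\le R\le\sqrt T$. There are one-dimensional least-squares problems $A$, with $\sigma=0$ and $x^*=R$, and $B$, with $\sigma\le1$ and $x^*=0$, with the following property. For every randomized estimator $\hat x$ based on $T$ sampled loss functions, the expected optimality gaps satisfy*

$$\mathrm{err}_A+2\,\mathrm{err}_B\ge\frac R{8\sqrt T}.$$

*Proof.* Let $h=1/(2R\sqrt T)$, $p=1/(2T)$ and $b=(1-p)hR/p$. Problem $A$ always returns $\frac h2(x-R)^2$. Problem $B$ returns this loss with probability $1-p$, and $\frac12(x+b)^2$ otherwise. Then $F_B'(0)=0$ and

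$$F_B^*\le\frac{hR^2}2+\frac{h^2R^2}{2p}\le\frac12,\qquad F_B(x)-F_B^*\ge\frac h2x^2.$$

With probability $(1-p)^T\ge1/2$, the samples from $B$ coincide with those from $A$. Hence

$$\mathrm{err}_A+2\,\mathrm{err}_B\ge\frac h2\,\mathbb E_A\big[(\hat x-R)^2+\hat x^2\big]\ge\frac{hR^2}4=\frac R{8\sqrt T}.\qquad∎$$

Suppose that an algorithm has error at most $CR^q/T$ whenever $\sigma=0$ and $R\ge1$, for some $C\ge1$ and $q\ge2$. For $T\ge256C^2$, choose $R^{q-1}=\sqrt T/(16C)$. Then

$$\mathrm{err}_B\ge\frac R{32\sqrt T}=\Omega\big(T^{-\frac12+\frac1{2(q-1)}}\big).$$

The bound (1) corresponds to $q=4$, which forces error $\Omega(T^{-1/3})$ on $B$. So no algorithm satisfies (1) with $R$ in place of $D$, even up to logarithmic factors.

### 4.2 Convergence under bounded noise

Both counterexamples contain a rare loss that is large at the optimum. We now impose Assumption 3' and take $\eta_0<\infty$. This includes the original choice $\eta_0=\infty$ on any finite sum in which no loss is stationary at $x_1$: setting $\eta_0$ to the largest possible value of $\eta_1$ does not change the run.

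Define

$$\Gamma=\begin{cases}\bar\beta&\text{if }\bar\beta<\infty,\\ \eta_0+(2+4L\eta_0)\,\sigma^2/\nu^2&\text{if }\bar\beta=\infty,\end{cases}$$

again with $0/0=0$. This is finite except for uncapped AdaSPS with $\nu=0<\sigma$, that is, on an interpolating problem with inexact lower bounds. We exclude that case; any finite cap removes the exclusion. Let

$$\Lambda=\log\Big(1+\frac{4c^2T(\bar\sigma^2+LR^2)}\rho+\frac{16L^2\eta_0^2T^4}{\rho^2}\Big),\qquad Z=R^2+12L\eta_0^2\bar\sigma^2+\frac{4\eta_0+2\Gamma\Lambda}{c^2}.$$

The next lemma, proved in Appendix B.2, takes the place of the projection.

**Lemma 4.3.** *Under Assumptions 1, 2 and 3', the random variable $D=\max_{t\le T}r_t$ satisfies $(\mathbb ED^4)^{1/2}\le49Z$.*

**Theorem 4.4.** *Under Assumptions 1, 2 and 3', Algorithm 2 with $\eta_0,\Gamma<\infty$ satisfies*

$$\mathcal E_T\le\frac{50Z/\eta_0+K^2}T+\frac{2K\sigma}{\sqrt T},\qquad\text{where }K=\frac1{\sqrt\rho}\Big(\frac{25cZ}{\underline\beta}+\frac1c\Big).$$

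*In particular, $\mathcal E_T=O(\log^2T/T+\sigma\log T/\sqrt T)$.*

*Proof.* We begin with the pathwise estimate of Jiang and Stich (2023). Since $\eta_t$ is non-increasing, summation by parts and (4) give

$$\sum_{t=1}^T(u_t-s_t)\le\sum_{t=1}^T\Big(\frac{r_t^2-r_{t+1}^2}{2\eta_t}+\frac{\eta_t\|g_t\|^2}2\Big)\le\frac{D^2}{2\eta_0}+\Big(\frac{cD^2}{2\underline\beta}+\frac1c\Big)\sqrt{S_T}.$$

The left side has expectation $E:=T\mathcal E_T$, and $\rho\,\mathbb ES_T\le E+\sigma^2T$ by (4). By Cauchy–Schwarz and Lemma 4.3,

$$E\le\frac{25Z}{\eta_0}+K\sqrt{E+\sigma^2T}\le\frac{25Z}{\eta_0}+\frac{E+K^2}2+K\sigma\sqrt T.$$

The lemma also shows that $E$ is finite, so we may rearrange. ∎

**Remark 4.5.** For an average of $n$ losses, with $\bar\beta$ finite and all other parameters fixed, we have $Z=O(n+\log T)$. Thus $O(n^2)$ steps suffice for any fixed accuracy, and Theorem 4.1 shows that this order is necessary.

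When $\sigma=0$, the logarithms disappear. In that case $r_{t+1}^2\le r_t^2-2\eta_tu_t+\eta_t^2\|g_t\|^2$, so by (4) the distance does not increase once $2\rho c\sqrt{S_t}\ge1$. The earlier steps add at most $\eta_0/(\rho c^2)$ to its square. Using $D^2\le R^2+\eta_0/(\rho c^2)$ in the proof above gives $\mathcal E_T=O(1/T)$.

## 5 Conclusion and Future Work

DecSPS needs neither projection nor bounded iterates, and its worst-case rate is now known up to an absolute constant for $T\ge\max\{\kappa^4,400\}$. For AdaSPS and AdaSLS, the projection is essential to any guarantee based on the average noise alone, and bounded noise can replace it.

We have not proved that the dependence on $\Gamma$ and $\log T$ in Theorem 4.4 is optimal, and uncapped AdaSPS with $\nu=0<\sigma$ remains open. Last-iterate rates, and the versions with momentum or variance reduction, are natural next questions.

## A Missing proofs from Section 3

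We write points of $\mathbb R^2$ as $x=(y,y')$.

### A.1 Proof of Theorem 3.4

A loss $\frac h2(y-b)^2$ has Polyak ratio $1/(2h)$ wherever its gradient is nonzero. In the examples below, each step moves a coordinate at most halfway to the minimizer of the sampled loss, and no sampled gradient vanishes. We repeatedly use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, and $\prod_i(1-a_i)\ge1-\sum_ia_i$ for $a_i\in[0,1]$.

**The distance term.** Sample $\frac L2y'^2$ and $\frac L{4\sqrt T}y^2$ with equal probability, starting at $y_1=y_1'=R/\sqrt2$. With probability $1/2$, the first sample is $\frac L2y'^2$. On this event, $\alpha_t=1/(2L)$ for all $t\ge1$, and for $t\le T$,

$$y_t\ge y_1\prod_{j\le T}\Big(1-\frac1{4\sqrt{Tj}}\Big)\ge\frac{y_1}2.$$

Since $F(x)-F^*\ge Ly^2/(8\sqrt T)$,

$$\mathbb E[F(\bar x_T)-F^*]\ge\frac{LR^2}{128\sqrt T}.\tag{5}$$

**The variance term.** Put

$$m=\lfloor\sqrt T\rfloor,\quad p=\frac1m,\quad q=\frac\kappa{10\sqrt T},\quad h=\frac L\kappa,\quad b^2=\frac{2\sigma^2}{qh}.$$

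Start at $(0,R)$, and sample from three types of loss:

- a *trigger* $\frac L2y'^2$, with probability $p$;
- a *noisy* loss $\frac h2(y-\epsilon b)^2$, with probability $q$, where $\epsilon$ is an independent uniform sign;
- the loss $\frac h2y'^2$, with the remaining probability.

Then $x^*=0$, $F^*=\sigma^2$ and $F(x)-F^*\ge\sigma^2y^2/b^2$. We have $\alpha_t=\alpha_0$ before the first trigger, and $\alpha_t=\alpha_0/\kappa$ from then on. Hence

$$y_{t+1}=(1-\lambda_t)y_t+\lambda_t\epsilon_tb,$$

where $\lambda_t=h\alpha_t/\sqrt t$ in noisy rounds and $\lambda_t=0$ otherwise. The $\lambda_t$ depend only on the types, so they are independent of the signs.

For $j\le m\le T/2$, the coefficient of $\epsilon_jb$ in $\bar y_T$ is at least $\frac12\lambda_j\prod_{j<i\le T}(1-\lambda_i)$. Averaging over the signs gives

$$\mathbb E\bar y_T^2\ge\frac{b^2}4\sum_{j\le m}\mathbb E\Big[\lambda_j^2\prod_{j<i\le T}(1-\lambda_i)^2\Big].$$

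Let $E_j$ be the event that round $j$ is noisy and no trigger precedes it. For $j\le m$, we have $\Pr[E_j]=q(1-p)^{j-1}\ge q/e$, and $\lambda_j^2=1/(4j)$ on $E_j$. Moreover,

$$2\sum_{j<i\le T}\mathbb E[\lambda_i\mid E_j]\le q\sum_{j<i\le T}\frac{(1-p)^{i-j-1}+1/\kappa}{\sqrt i}\le q\Big(3\sqrt m+\frac{2\sqrt T}\kappa\Big)\le\frac12.$$

The second inequality uses $\sum_{l\ge1}(1-p)^{l-1}/\sqrt l\le2\sqrt m+1/(p\sqrt m)$. The third uses $\sqrt m\le T^{1/4}\le\sqrt T/\kappa$. So the product has conditional expectation at least $1/2$ given $E_j$. Since $\sum_{j\le m}1/j\ge\frac12\log T$, we get $\mathbb E\bar y_T^2\ge b^2q\log T/(64e)$, and

$$\mathbb E[F(\bar x_T)-F^*]\ge\frac{\kappa\sigma^2\log T}{640e\sqrt T}.\tag{6}$$

**The bias term.** If $\kappa<8$, then $\kappa^2\le2\kappa\log T$, and (6) suffices. Suppose that $\kappa\ge8$, and use $\mathcal P_n$ with $n=\lceil4\sqrt T\rceil$. Then $n\le5\sqrt T$, $2n\le T/2$ and $\kappa\le\sqrt n/2$.

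Let $\tau$ be the first steep round. Since $(1-1/n)^n\in[1/4,1/2]$, the event $n<\tau\le2n$ has probability at least $1/8$. Fix such a value of $\tau$. For $t<\tau$, we have $\alpha_t=\alpha_0$ and

$$a-x_{t+1}=\Big(1-\frac\kappa{2(n-1)\sqrt t}\Big)(a-x_t).$$

Thus $x_1,\dots,x_\tau\in[0,a]$, and

$$x_\tau\ge a\big(1-e^{-\kappa/(2\sqrt n)}\big)\ge\frac{a\kappa}{4\sqrt n}.$$

The steep step has length $(x_\tau+a)/(2\sqrt\tau)\le a/\sqrt n$, so $x_{\tau+1}\ge a\kappa/(8\sqrt n)$.

For $t>\tau$, we have $\alpha_t=1/(2L)$, and therefore

$$\mathbb E[x_{t+1}\mid\tau]=\Big(1-\frac1{n\sqrt t}\Big)\mathbb E[x_t\mid\tau].$$

The product of these factors up to time $T$ is at least $1/2$. At least half of the iterates come after $\tau$, so $\mathbb E[\bar x_T\mid\tau]\ge a\kappa/(32\sqrt n)$. By (3) and Jensen's inequality,

$$\mathbb E[F(\bar x_T)-F^*]\ge\frac18\cdot\frac{\sigma^2}2\cdot\frac{\kappa^2}{1024n}\ge\frac{\kappa^2\sigma^2}{81920\sqrt T}.\tag{7}$$

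Choosing among (5)–(7) according to the largest of the three terms proves the theorem. ∎

### A.2 Proof of Proposition 3.5

Let $\phi(y)=y+2$ for $y\ge-1$, and $\phi(y)=e^{y+1}$ for $y<-1$. This function is positive, convex and $1$-smooth. Define

$$\mathcal C=\{(y,y'):|y|+e^{-y'}\le1\},\qquad H(x)=\tfrac12\operatorname{dist}(x,\mathcal C)^2,\qquad f_\pm(x)=\phi(\pm y)+H(x).$$

The set $\mathcal C$ is closed and convex, so $H$ is convex and $1$-smooth. The average of $f_+$ and $f_-$ is at least $2$, with equality on $\mathcal C$.

Let $\epsilon_t$ be the sampled sign, let $\gamma_t=\alpha_t/\sqrt t$, and let $(p_t,p_t')$ be the projection of $x_t$ onto $\mathcal C$. The gradient of $H$ lies in the normal cone of $\mathcal C$ at that projection, so

$$\nabla H(x_t)=x_t-(p_t,p_t')=\lambda_t\,(\zeta_t,-e^{-p_t'})$$

for some $\lambda_t\ge0$ and $|\zeta_t|\le1$.

Consider a sample path on which $(x_t)$ is bounded. Then $p_t'\le M$ for some $M$ and all $t$. Since $y_{t+1}'-y_t'\ge\gamma_t\lambda_te^{-M}$, we have $\sum_t\gamma_t\lambda_t<\infty$. Also $|p_t|\le1-e^{-M}$, so $|y_t|>1$ implies $\lambda_t\ge|y_t-p_t|\ge e^{-M}$. Because $\phi'\in(0,1]$ everywhere and $\phi'=1$ on $[-1,1]$,

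$$|y_{t+1}-y_t+\gamma_t\epsilon_t|\le\gamma_t\big(\mathbf 1\{|y_t|>1\}+\lambda_t\big)\le(e^M+1)\gamma_t\lambda_t.$$

The right side is summable, so $\sum_t\gamma_t\epsilon_t$ has bounded partial sums. The sequence $1/\alpha_t$ is monotone and bounded. By summation by parts, $\sum_t\epsilon_t/\sqrt t$ also has bounded partial sums.

The last event has probability zero, because $(\log T)^{-1/2}\sum_{t\le T}\epsilon_t/\sqrt t$ converges in distribution to a standard Gaussian by Lindeberg's theorem. ∎

## B Missing proofs from Section 4

### B.1 Proof of Theorem 4.1

Put $e_t=1-x_t/a$, so that $e_1=1$. A flat step gives $e_{t+1}=(1-\mu\eta_t)e_t$. As $n\to\infty$, we have $\mu\to0$ and $a\to\infty$.

**Leaving the optimum.** We claim that there are constants $M$ and $k_0\in\mathbb N$ with the following property for all large $n$. Along the path on which every sample is flat,

$$|e_t|\le M\ \text{ for all }t,\qquad|e_t|\le\tfrac14\ \text{ for all }t>k_0n.\tag{8}$$

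First suppose that $\eta_0=\bar\beta=\infty$. Then

$$e_{t+1}=\Big(1-\frac1{2c\sqrt{S_t}}\Big)e_t,\qquad S_t=\frac{\sigma^2}2\sum_{j\le t}e_j^2.$$

This recursion does not involve $n$, so it suffices to show that $e_t\to0$. If $S_t\to\infty$, then eventually $e_{t+1}^2\le e_t^2-e_t^2/(2c\sqrt{S_t})$, and so $\sum_te_t^2/\sqrt{S_t}<\infty$. This contradicts $\frac{\sigma^2}2e_t^2/\sqrt{S_t}\ge\sqrt{S_t}-\sqrt{S_{t-1}}$. Hence $S_t$ is bounded and $e_t\to0$.

Now suppose that $\eta_0$ or $\bar\beta$ is finite. For large $n$,

$$\mu\eta_1\le\min\Big\{\mu\eta_0,\frac{\sqrt{\bar\beta}}{ca}\Big\}<1,$$

so $e_t$ is positive and decreasing. On a one-dimensional quadratic with minimum zero, each rule returns the same value $\beta\ge\underline\beta$ at every non-stationary point. Thus $S_t\le t\beta\mu^2a^2$, and

$$\mu\eta_t\ge\min\Big\{\mu\eta_0,\frac{\sqrt{\underline\beta}}{ca\sqrt t}\Big\},\qquad\sum_{t\le k_0n}\mu\eta_t\ge\min\Big\{k_0L\eta_0,\frac{\sqrt{k_0L\underline\beta}}{c\sigma}\Big\}.$$

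Choosing $k_0$ so that the last expression is at least $\log4$ proves (8).

**Failing to return.** Let

$$\ell=\frac1{\rho cL\sqrt{\underline\beta}},\qquad C=\frac{16\ell\sqrt L}\sigma,\qquad n=\lceil C\sqrt T\rceil.$$

Consider the event that the first $k_0n$ samples are flat and at most $2T/n$ of the first $T$ samples are steep. By independence and Markov's inequality, it has probability at least $\varepsilon:=4^{-k_0}/2$. We show by induction that, on this event, $|e_t|\le1/2$ for $k_0n<t\le T$.

For $t>k_0n$, up to and including the first steep round, (8) gives $|e_t|\le1/4$. While $|e_t|\le1/2$, a steep gradient lies in $[\frac32La,\frac52La]$, and (4) gives $\beta_t\le1/(2\rho L)$ in a steep round. In the $k$-th steep round we therefore have

$$S_t\ge k\underline\beta\big(\tfrac32La\big)^2,\qquad\eta_t\le\frac\ell{3La\sqrt k}.$$

So that step has length at most $\ell/\sqrt k$. For large $n$, the same bound gives $\mu\eta_t\le1$ from the first steep round onward, so later flat steps do not increase $|e_t|$. The total length of the steep steps is at most

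$$2\ell\sqrt{2T/n}\le a/4,$$

because $na^2=n(n-1)\sigma^2/L\ge128\ell^2T$. This completes the induction.

The average of $e_1,\dots,e_T$ is thus at most $1/2+Mk_0n/T$, which is at most $3/4$ for large $T$. Hence $\bar x_T\ge a/4$, and (3) gives $F(\bar x_T)-F^*\ge\sigma^2/32$. ∎

### B.2 Proof of Lemma 4.3

Write $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$, and let sums run over $t\le T$. Put

$$G=\sqrt{2L}\,\bar\sigma,\qquad W=R^2+6\eta_0^2G^2,\qquad Q_t=\eta_t^2\|g_t\|^2,\qquad N=\sum_tQ_t.$$

Then $\|z_t\|\le G$ and $Z=W+(4\eta_0+2\Gamma\Lambda)/c^2$. The update rule gives

$$r_{t+1}^2=r_t^2-2\eta_t\langle g_t,x_t-x^*\rangle+Q_t.\tag{9}$$

By cocoercivity, $A_t:=\langle g_t-z_t,x_t-x^*\rangle\ge\|g_t-z_t\|^2/L\ge0$.

**Step 1: a deterministic bound.** We have $D\le R+\sqrt{TN}$, and $N\le2\eta_0\sqrt{S_T}/c$ by (4). Smoothness and $\|z_t\|^2\le2Ls_t$ give $u_t\le2s_t+Lr_t^2$. Hence

$$\rho S_T\le2T(\bar\sigma^2+LR^2)+\frac{4L\eta_0T^2}c\sqrt{S_T}.$$

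An inequality $S\le A+B\sqrt S$ implies $S\le2A+B^2$. Therefore $\log(1+c^2S_T)\le\Lambda$. In particular, $N$ and $D$ are bounded random variables.

Let $I=\{t\le T:c^2S_t>1\}$. Using (4),

$$\sum_{t\notin I}Q_t\le\frac{2\eta_0}{c^2},\qquad\sum_{t\in I}\frac{v_t}{S_t}\le\sum_t\frac{2c^2v_t}{1+c^2S_t}\le2\Lambda.\tag{10}$$

**Step 2: $\|N\|_{L^2}\le Z$.** If $\bar\beta<\infty$, then $Q_t\le\bar\beta v_t/(c^2S_t)$, and (10) gives $N\le Z$.

Suppose that $\bar\beta=\infty$, so that $v_t=u_t$. Let $J=\sum_t\eta_t^2u_t$. By (4), (10) and Cauchy–Schwarz,

$$N\le\frac{2\eta_0}{c^2}+\sum_{t\in I}\frac{\eta_tu_t}{c\sqrt{S_t}}\le\frac{2\eta_0}{c^2}+\frac{\sqrt{2\Lambda J}}c.\tag{11}$$

So a first moment of $J$ is enough. Convexity, (9) and the monotonicity of $\eta_t$ give

$$J\le\sum_t\eta_t^2s_t+\frac12\sum_t\eta_t\big(r_t^2-r_{t+1}^2+Q_t\big)\le\sum_t\eta_{t-1}^2s_t+\frac{\eta_0}2(R^2+N).\tag{12}$$

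The first term on the right has expectation $\sigma^2\,\mathbb E\sum_t\eta_{t-1}^2$. To bound it, apply Lemma 3.1 to (9) with $\alpha_t=\eta_t$, $m_t=1$, $P_t=2\eta_tA_t$ and $\theta=G$. This yields

$$\mathbb E\sum_t\eta_tA_t\le2(W+\mathbb EN).$$

Now $\|z_t\|^2\le2\|g_t\|^2+2LA_t$ and $\sum_t(\eta_{t-1}^2-\eta_t^2)\|z_t\|^2\le\eta_0^2G^2$. Hence

$$\nu^2\,\mathbb E\sum_t\eta_{t-1}^2=\mathbb E\sum_t\eta_{t-1}^2\|z_t\|^2\le\eta_0^2G^2+2\,\mathbb EN+2L\eta_0\,\mathbb E\sum_t\eta_tA_t\le(2+4L\eta_0)(W+\mathbb EN).$$

Together with (12), this gives $\mathbb EJ\le\Gamma(W+\mathbb EN)$. When $\sigma=0$, the same bound follows from (12) alone. Substituting into (11),

$$\|N\|_{L^2}\le\frac{2\eta_0}{c^2}+\frac{\sqrt{2\Lambda\Gamma(W+\|N\|_{L^2})}}c\le\frac{2\eta_0+\Gamma\Lambda}{c^2}+\frac{W+\|N\|_{L^2}}2.$$

Rearranging gives $\|N\|_{L^2}\le Z$.

**Step 3: the maximal distance.** Define

$$X_t=-2\eta_t\langle g_t,x_t-x^*\rangle-2(\eta_{t-1}-\eta_t)Gr_t.$$

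Since $A_t\ge0$ and $\|z_t\|\le G$, we have $X_t\le-2\eta_{t-1}\langle z_t,x_t-x^*\rangle$. So $\mathbb E[X_t\mid\mathcal F_{t-1}]\le0$, and the martingale

$$M_k=\sum_{t\le k}\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]\big)$$

satisfies $M_k\ge\sum_{t\le k}X_t$. Summing (9),

$$D^2\le R^2+\max_{k\le T}|M_k|+2\eta_0GD+N.\tag{13}$$

Pathwise, $(\sum_tX_t^2)^{1/2}\le2D(\sqrt N+\eta_0G)$. Let $\chi=\|D\|_{L^4}$. By Doob's inequality, Hölder's inequality and Step 2,

$$\Big\|\max_{k\le T}|M_k|\Big\|_{L^2}\le2\Big(\mathbb E\sum_tX_t^2\Big)^{1/2}\le4\chi\big(\sqrt Z+\eta_0G\big).$$

Take $L^2$ norms in (13), and use $R^2\le Z$ and $6\eta_0G\le\sqrt{6Z}$. We obtain

$$\chi^2\le2Z+(4+\sqrt6)\,\chi\sqrt Z.$$

This forces $\chi\le7\sqrt Z$, which is the claim. ∎
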